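# Density Approximations for Hypoelliptic Itô Processes with Measurable Coefficients via a Moving Itô-Taylor Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multivariate process that can be differentiated $r$ times, in the Itô-Taylor sense, with respect to a driving Itô process. The drift and volatility of the driver, and the coefficients produced by the last differentiation, are only assumed progressively measurable and locally bounded. No Markov property, continuity or Malliavin differentiability is required. Consider the event that the driver is nondegenerate and the frozen coefficients satisfy Hörmander's bracket condition. On this event we prove that the total variation distance between the transition law over a step $\Delta$ and the law of the Itô-Taylor polynomial tends to zero with $\Delta$, on average over the starting time. It follows that the process has a density on this event at almost every time. For bounded coefficients, and locally in the nondegenerate region, the root mean square error is at most a constant times the sum of $\sqrt\Delta$ and the $L^2$ modulus of continuity of the coefficients. This order cannot be improved in general.

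## 1 Introduction

Likelihood inference for a discretely observed continuous-time model rests on two facts: the transition law has a density, and over a short step this density is close to a tractable one. Yang, Chen and Wan (2017) obtain such approximations by differentiation alone. They apply the Itô formula repeatedly to a Gaussian kernel whose covariance $\nu_0$ is frozen at the current state. Their convergence proof, however, takes the existence of the density and its bounds from the theory of parabolic equations. It therefore needs a Markov model with smooth, bounded and uniformly elliptic coefficients. They remark that the last two conditions seem removable only model by model.

An Itô-Taylor expansion can be written down without any of this, as soon as the Itô formula can be applied enough times. We show that, for locally bounded coefficients, nondegeneracy is the only further condition needed to approximate the transition law in total variation, on average over time.

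The paper makes three contributions. First, it proves this convergence under Hörmander's condition of any order, for non-Markov processes whose driving volatility and highest-order coefficients are merely measurable (Theorem 2). Second, it gives a sharp order for the error when the coefficients are bounded (Theorem 3). Third, it obtains the existence of the density as a consequence, which is a form of Hörmander's theorem with no continuity assumption (Theorem 4). Existence holds at almost every time, and at a prescribed time under a square-Dini condition. Exceptional times do occur, even for scalar diffusions with continuous elliptic coefficients (Fabes and Kenig, 1981).

The density expansions of Aït-Sahalia (2002; 2008) and Li (2013) concern smooth elliptic diffusions. Iguchi and Beskos (2025) treat a smooth hypoelliptic class. Beyond the smooth Markov setting of Hörmander (1967), there are two main lines of work on existence.

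One line drops the Markov property and keeps some regularity. Fournier and Printems (2010), Debussche and Romito (2014) and Romito (2018) compare the process with a frozen one. This requires a freezing error smaller than the smoothing scale by a definite rate. Bally and Caramellino (2017) treat first-order brackets for Wiener functionals with five Malliavin derivatives, and Ohashi, Russo and Shamarova (2021) treat smooth path-dependent equations.

The other line allows measurable volatility in a fixed geometry. It includes Krylov's (1980) estimate for elliptic processes and the recent kinetic estimates of Hao and Zhang (2026) and Loher et al. (2026).

We allow measurable volatility, brackets of any order, and bracket directions that are random and merely measurable. Unlike the works above, we obtain neither smoothness nor $L^p$ bounds for the density.

Our starting point is the free parameter $\nu_0$ of Yang, Chen and Wan (2017), which we let move during the step. We also borrow the lifting to a nilpotent group from Rothschild and Stein (1976) and the perturbed test function method (Kushner, 1984). Pairing the oscillation of the coefficients with a square function of a solution is an idea from parabolic and elliptic theory (Fabes, Sroka and Widman, 1979; Fefferman, Kenig and Pipher, 1991). The new step is a square function bound along the true path that uses no covering argument in the state space.

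Section 2 presents the model and the approximation theorems. Section 3 treats existence of the density, Section 4 gives examples, and Section 5 concludes. The assumptions, lemmas and proofs are in the Appendix.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Vector fields are identified with first-order differential operators. Throughout, $t'=t+\Delta$ with $0<\Delta\le1$.

## 2 The Itô-Taylor Approximation of the Transition Law

### 2.1 The Model

An *Itô process* is a continuous semimartingale whose drift and quadratic covariation are absolutely continuous in time. Let $Z$ be a $d$-dimensional Itô process, the driver. The weight $\|\alpha\|$ of a word $\alpha$ in the letters $0,\dots,d$ counts the letter $0$ twice and every other letter once.

We call an $\mathbb R^m$-valued process $X$ *$r$ times differentiable* if there are Itô processes $X^\alpha$, $\|\alpha\|\le r-1$, with $X^\emptyset=X$ and
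$$dX^\alpha=X^{0\alpha}\,dt+\sum_{i=1}^dX^{i\alpha}\circ dZ^i\qquad\text{for }\|\alpha\|\le r-2 .$$
The coefficients $X^{0\alpha}$ of weight $r$ need only be progressively measurable. When $Z$ is a Brownian motion, Itô integrals in place of Stratonovich integrals give the same class.

It is convenient to stack the $X^\alpha$ by weight. Let $E=E_0\oplus\dots\oplus E_{r-1}$ be a Euclidean space with $E_0=\mathbb R^m$, put $E_j=\{0\}$ for $j<0$, and let $\pi$ be the projection onto $E_0$. Our model is $X=\pi Y$, where
$$dY=(A_0Y+\beta(t))\,dt+\sum_{i=1}^dA_iY\circ dZ^i+dM. \tag{1}$$
The constant matrices satisfy $A_0E_j\subset E_{j-2}$ and $A_iE_j\subset E_{j-1}$ for $i\ge1$. The process $\beta$ takes values in $E_{r-2}$, and $M$ is an arbitrary Itô process in $E_{r-1}$.

Let $b(t)$ and $a(t)$ be the drift and covariance rate of the $n$-dimensional process $(Z,M)$. Put $c(t)=(a(t),\beta(t))$. It lies in the convex set $\mathcal N$ of pairs $\nu=(a,\beta)$ with $a$ positive semidefinite. We write $a_{ZZ}$ for the block of $a$ belonging to $Z$. The assumptions in Appendix A.1 require only that $b$ and $c$ be progressively measurable and locally bounded.

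Define $V_i(y)=A_iy$ for $1\le i\le d$, and let $V_{d+1},\dots,V_n$ be the constant coordinate fields of $E_{r-1}$. For $\nu=(a,\beta)\in\mathcal N$ put
$$U_0(y)=A_0y+\beta,\qquad U_k=\sum_{i=1}^n(a^{1/2})_{ik}V_i\quad(1\le k\le n).$$
The *frozen model* is
$$d\bar Y=U_0(\bar Y)\,ds+\sum_{k=1}^nU_k(\bar Y)\circ dB^k,\qquad \bar Y(0)=y,$$
where $B$ is a Brownian motion and $B^0(s)=s$. Its stochastic Taylor series terminates:
$$\pi\bar Y(\Delta)=\sum_{\|\alpha\|\le r}(U_{\alpha_1}\cdots U_{\alpha_k}\pi)(y)\int_{0<s_1<\dots<s_k<\Delta}\circ dB^{\alpha_1}(s_1)\cdots\circ dB^{\alpha_k}(s_k). \tag{2}$$
Here the words are in the letters $0,\dots,n$. We call (2) the *Itô-Taylor polynomial* and denote its law by $Q_\Delta(y,\nu)$.

Let $\mathcal H$ be the set of $(y,\nu)\in E\times\mathcal N$ such that

* $a_{ZZ}$ is positive definite, and
* the vectors $\pi U(y)$ span $\mathbb R^m$, where $U$ ranges over $U_1,\dots,U_n$ and the iterated brackets of $U_0,\dots,U_n$ of length at least two.

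This is Hörmander's condition for $X$ alone, so $Y$ may be degenerate. The set $\mathcal H$ is relatively open. On it, $Q_\Delta(y,\nu)$ has a density for small $\Delta$ (Lemma 1).

### 2.2 Heuristic Idea of the Moving Expansion

The frozen model has generator
$$\mathcal L^\nu=(A_0y+\beta)\cdot\nabla+\frac12\sum_{i,j}a_{ij}V_iV_j=:(A_0y)\cdot\nabla+\nu\cdot\mathcal K .$$
Let $u$ solve the frozen backward equation with bounded terminal data at time $t'$, and write $h=t'-s$. The Itô formula along the true path leaves the error
$$\mathbb E_t\int_t^{t'}(c(s)-\nu)\cdot\mathcal Ku\,ds .$$
At best $\mathcal Ku$ is of order $1/h$, so for measurable $c$ a direct estimate diverges.

We therefore let $\nu$ follow $c$. Starting from $\nu(t)=\nu_0$ and $\eta(t)=0$, solve
$$h\,\frac{d\nu}{ds}=\eta,\qquad h\,\frac{d\eta}{ds}=c-\nu-2\eta . \tag{3}$$
In the logarithmic time $\tau=\log(\Delta/h)$, with $x(\tau)=c(t'-\Delta e^{-\tau})-\nu_0$, the solution is
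$$\nu=\nu_0+\int_0^\tau\sigma e^{-\sigma}x(\tau-\sigma)\,d\sigma,\qquad\eta=\int_0^\tau(1-\sigma)e^{-\sigma}x(\tau-\sigma)\,d\sigma. \tag{4}$$
Thus $\nu(s)$ is a convex average of $\nu_0$ and past values of $c$.

Two cancellations now occur. First, $c-\nu=\frac d{ds}(h\eta)+3\eta$, so a second application of the Itô formula replaces $c-\nu$ by $\eta$. The kernel of $\eta$ has mean zero, which makes $\eta$ square integrable in $\tau$ for almost every $t$. Second, the rescaled derivatives of $u$ are also square integrable in $\tau$ along the true path, because they are controlled by the variance of a bounded martingale. The Cauchy-Schwarz inequality then bounds the error.

### 2.3 Convergence of the Approximation

The following estimate makes this precise.

**Theorem 1.** *Suppose that Assumptions A.1 and A.2 hold. Let $\mathsf B=\{|y-y_*|\le4\rho\}$ with $\rho>0$, let $\mathcal C\subset\mathcal N$ be compact and convex with $\mathsf B\times\mathcal C\subset\mathcal H$, and let $K<\infty$. Let $\nu_0$ be $\mathcal F_t$-measurable with values in $\mathcal N$, and define $(\nu,\eta)$ by (3). Let $\zeta$ be a stopping time in $[t,t']$ such that $\nu(s)\in\mathcal C$ and $|b(s)|+|c(s)|\le K$ for almost every $s\in[t,\zeta)$. Then, on the event $\{|Y(t)-y_*|\le\rho,\ \nu_0\in\mathcal C\}$,*
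$$\big\|\mathbb P_t(X(t')\in\cdot)-Q_\Delta(Y(t),\nu_0)\big\|\le C\Big(\Delta+\mathbb E_t\int_t^\zeta\frac{|\eta(s)|^2}{t'-s}\,ds\Big)^{1/2}+C\,\mathbb P_t(\zeta<t').$$
*The constant $C$ depends only on $E$, the $A_i$, $\mathsf B$, $\mathcal C$ and $K$.*

Now take the current value $\nu_0=c(t)$, as Yang, Chen and Wan (2017) do, and set
$$R(t,\Delta)=\big\|\mathbb P_t(X(t+\Delta)\in\cdot)-Q_\Delta(Y(t),c(t))\big\|.$$
The next theorem is our main result.

**Theorem 2.** *Under Assumptions A.1 and A.2, for every $T<\infty$,*
$$\lim_{\Delta\to0}\int_0^T\mathbb E\big[\mathbf 1_{\mathcal H}(Y(t),c(t))\,R(t,\Delta)\big]\,dt=0 .$$

The rate is governed by the $L^2$ modulus of continuity $\varpi$, defined by
$$\varpi(\Delta)^2=\frac1\Delta\int_0^\Delta\!\int_0^{T+1}\mathbb E|c(t+s)-c(t)|^2\,dt\,ds .$$
It tends to zero for every bounded measurable $c$. A bracket of $U_0,\dots,U_n$ is given the weight of the word formed by its indices.

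**Theorem 3.** *Suppose that Assumption A.1 holds and $|b|+|c|\le K$ for a constant $K$. For every compact $\mathcal S\subset\mathcal H$ and $T<\infty$,*
$$\Big(\int_0^T\mathbb E\big[\mathbf 1_{\mathcal S}(Y(t),c(t))\,R(t,\Delta)^2\big]\,dt\Big)^{1/2}\le C\big(\sqrt\Delta+\varpi(\Delta)\big). \tag{5}$$
*Suppose in addition that $Z$ is a standard Brownian motion for the filtration, and that brackets of weight at most $r_0<r$ give the spanning condition on $\mathcal S$. Then the right side of (5) may be multiplied by $\Delta^{(r-r_0)/2}$.*

Both terms in (5) are needed (Model 1 below). The second statement says that, for a Brownian driver, each extra differentiation gains a factor $\sqrt\Delta$.

## 3 Existence of the Density

We say that $X(t')$ *has a density on* an event $D$ if $\mathbb P(\{X(t')\in N\}\cap D)=0$ for every Lebesgue-null Borel set $N\subset\mathbb R^m$.

**Theorem 4.** *Suppose that Assumptions A.1 and A.2 hold.*

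*(i) For almost every $t'>0$, $X(t')$ has a density on $\{(Y(t'),c(t'))\in\mathcal H\}$.*

*(ii) For every $t'>0$, $X(t')$ has a density on the event that some $\bar\nu\in\mathcal N$ satisfies*
$$(Y(t'),\bar\nu)\in\mathcal H\qquad\text{and}\qquad\int_0^{t'}\frac{|c(s)-\bar\nu|^2}{t'-s}\,ds<\infty .$$

Both conditions are pathwise. No moment bound or uniform nondegeneracy is involved.

## 4 Examples

All drifts and covariance rates below are assumed locally bounded.

**Model 1. General Itô process.** Take $r=1$, $d=0$ and $X=M$. The condition $\mathcal H$ says that $a(t)$ is positive definite. The law $Q_\Delta$ is normal with mean $X(t)$ and covariance $\Delta a(t)$, which is the leading term of Yang, Chen and Wan (2017). Theorem 2 justifies it for rough, discontinuous or path-dependent volatility. In this case Theorem 4(i) is the classical consequence of Krylov's estimate.

This model shows that (5) is sharp. For $X(t)=W(t)+t$, the error $R(t,\Delta)$ is of order $\sqrt\Delta$. Next let $X=\int\sqrt a\,dW$, where $a\in[1,2]$ is deterministic and equals $1$ outside a compact subset of $(0,T)$. Then $R(t,\Delta)$ is comparable to $|\Delta^{-1}\int_t^{t+\Delta}a-a(t)|$. By Plancherel's theorem, its $L^2$ norm is comparable to $\varpi(\Delta)$ for small $\Delta$.

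**Model 2. Volatility loadings that are Itô processes.** Let
$$dX=\mu\,dt+\sum_{i=1}^d\sigma_i\,dZ^i,$$
where $a_{ZZ}$ is positive definite, $\mu$ is progressively measurable and the $\sigma_i$ are arbitrary Itô processes. This is (1) with $r=2$ and $M=(\sigma_i)$. Let $\gamma_{ij}$ be the regression coefficient of $d\sigma_i$ on $dZ^j$, so that
$$d\langle\sigma_i,Z^k\rangle=\sum_j\gamma_{ij}\,d\langle Z^j,Z^k\rangle .$$
Our theorems apply wherever the vectors $\sigma_i$ and $\gamma_{ij}-\gamma_{ji}$ span $\mathbb R^m$, although the $\gamma_{ij}$ are only measurable.

For instance, let $Z^1,Z^2$ be asset prices and $H^1,H^2$ the positions of a trading strategy. The vector $(Z^1,Z^2,\int H\cdot dZ)$ has a density at almost every time on the event that the sensitivity of $H^1$ to $Z^2$ differs from that of $H^2$ to $Z^1$. Some such condition is needed. For Brownian $Z$ started at zero and $H=(Z^2,Z^1)$, the gain equals $Z^1Z^2$.

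**Model 3. Smooth dynamics with arbitrary volatility.** Let $X$ solve
$$dX=F_0(X)\,dt+\sum_iF_i(X)\circ dZ^i$$
with smooth $F_i$ and positive definite $a_{ZZ}$. Then $X$ is $r$ times differentiable for every $r$, with $X^\alpha=(F_{\alpha_1}\cdots F_{\alpha_k}\mathrm{Id})(X)$. The condition $\mathcal H$ is the usual parabolic Hörmander condition at $X(t)$, with brackets of weight at most $r$. This includes kinetic models, in which velocity is an elliptic Itô process and position is its integral.

## 5 Conclusion

With locally bounded coefficients, a nondegenerate driver and Hörmander's condition, the Itô-Taylor polynomial approximates the transition law in total variation, on average over time. The density then exists at almost every time. The approximating law is that of an explicit polynomial, though its density need not be elementary. We have not addressed uniform $L^p$ bounds or the asymptotics of the resulting likelihood estimators.

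## A The Assumptions and Proofs

### A.1 The Assumptions

**Assumption A.1.** The filtration satisfies the usual conditions, $Y$ is a continuous adapted solution of (1), and $b$ and $c$ are progressively measurable.

**Assumption A.2.** Almost surely, $b$ and $c$ are bounded on bounded time intervals.

Under these assumptions the stopping times
$$\zeta_K=\inf\Big\{s:\int_0^s\mathbf 1\{|b|+|c|>K\}>0\Big\}$$
increase to infinity.

### A.2 Technical Lemmas

Fix $\mathsf B$ and $\mathcal C$ as in Theorem 1. Constants in this subsection are uniform in $\nu\in\mathcal C$ and $0<h\le1$. Let $P_s=P_s^\nu$ be the semigroup of the frozen model.

Say that an affine field $y\mapsto Ay+e$ has *weight* $j\ge1$ if $AE_i\subset E_{i-j}$ for all $i$ and $e\in E_{r-j}$. Brackets add weights, and fields of weight above $r$ vanish. The field $U_0$ has weight $2$, and the other $U_k$ and the $V_i$ have weight $1$. For a field $\xi$ of weight $j$, write $\xi^h=h^{j/2}\xi$.

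We use two standard facts.

*Lifting* (see Baudoin, 2004, Chapter 2). Let $\mathfrak g$ be the free Lie algebra on $e_0,\dots,e_n$, truncated above weight $r+1$. Let $\mathfrak g_0$ be the ideal generated by $e_1,\dots,e_n$, and put $\mathbb G=\exp\mathfrak g$. The map $e_k\mapsto U_k$ extends to a homomorphism $x\mapsto U_x$, which integrates to a polynomial right action $y\cdot g$ of $\mathbb G$ on $E$.

Write $\tilde x$ for the left-invariant field of $x$, and let the dilation $\delta_h$ multiply weight $j$ by $h^{j/2}$. For homogeneous $x$,
$$\tilde x\,[g\mapsto w(y\cdot\delta_hg)]=(U_x^hw)(y\cdot\delta_hg). \tag{6}$$
If $dS=\sum_{k=0}^n\tilde e_k(S)\circ dB^k$ and $S(0)$ is the identity, then $\bar Y(s)=y\cdot S(s)$. By Brownian scaling we may realize $\bar Y(h)$ as $y\cdot\delta_hG$, where $G=S(1)$. This variable lies in the slice $\mathbb G_1=\exp(e_0)\exp\mathfrak g_0$, which we identify with $\mathfrak g_0$.

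*Integration by parts.* The process $\exp(-se_0)S(s)$ solves an equation on $\exp\mathfrak g_0$ with polynomial coefficients. It satisfies the parabolic Hörmander condition, and its flow, the derivatives of the flow and the inverse Jacobian have all moments. Hence the inverse Malliavin matrix of $G$ has all moments, and $G$ has a density (Hairer, 2011, Section 4).

Let $\mathbb D^\infty$ be the space of Wiener functionals whose Malliavin derivatives of all orders lie in every $L^p$. By Nualart (2006, Proposition 2.1.4), for every differential operator $\mathcal Q$ on $\mathbb G_1$ with polynomial coefficients there is a continuous linear map $\mathcal Q^*$ of $\mathbb D^\infty$ such that
$$\mathbb E[\Theta\,(\mathcal QF)(G)]=\mathbb E[(\mathcal Q^*\Theta)\,F(G)]. \tag{7}$$
This holds for all smooth $F$ with polynomially growing derivatives. Malliavin calculus is applied only to the fixed functional $G$.

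**Lemma 1.** *There is $\Delta_0>0$ such that $Q_\Delta(y,\nu)$ has a density whenever $\Delta\le\Delta_0$, $|y-y_*|\le\rho$ and $\nu\in\mathcal C$.*

*Proof of Lemma 1.* For small $\Delta$ the point $y\cdot\delta_\Delta\exp(e_0)$ lies in $\mathsf B$. By (6) and the bracket condition, the polynomial map $g\mapsto\pi(y\cdot\delta_\Delta g)$ on $\mathbb G_1$ has rank $m$ at $\exp(e_0)$. It therefore has rank $m$ almost everywhere. Since $G$ has a density, so does its image. ∎

Let $\mathfrak n$ be the span of the constant fields, the fields $A_iy$ with $i\ge1$, and the brackets of $A_0y,\dots,A_dy$ of length at least two. It is a graded Lie algebra, stable under brackets with $A_0y$. The constant fields form an abelian ideal. Fix a finite spanning family of homogeneous fields, each linear or constant, which contains the $V_i$ and a basis of each $E_j$.

A *scaled derivative* is an operator
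$$\mathcal D=\xi_1^h\cdots\xi_k^h\,\partial_\nu^{\,j},\qquad j\in\{0,1\},\quad1\le k+2j\le4,$$
with the $\xi_i$ in this family. For a function $w(y,\nu)$, let $[w]_h$ be the sum of $|\mathcal Dw|$ over all scaled derivatives. Note that $[w]_h$ does not contain $|w|$. For $0<\varepsilon\le1$,
$$[w]_h\le\varepsilon^{-2r}[w]_{\varepsilon h}. \tag{8}$$

**Lemma 2.** *Let $0\le s\le h$, and let $w(y)$ be smooth with polynomially growing derivatives. For each scaled derivative $\mathcal D=\xi_1^h\cdots\xi_k^h\partial_\nu^{\,j}$,*
$$\mathcal DP_sw(y)=\sum_i\mathbb E\big[\Theta_i\,(\mathcal D_iw)(\bar Y(s))\big]. \tag{9}$$
*The sum is finite, and each $\mathcal D_i$ is a product of between $1$ and $k+2j$ fields $\xi^h$. The weights $\Theta_i$ do not depend on $y$ or $w$. After rescaling time to $[0,1]$, they are bounded in $\mathbb D^\infty$. If $w$ also depends on $\nu$, with $\partial_\nu w$ continuous and of the same type, then*
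$$[P_sw]_h\le C\big(P_s[w]_h^2\big)^{1/2}. \tag{10}$$

*Proof of Lemma 2.* For $g=\exp x$,
$$\xi\,[y\mapsto w(y\cdot g)]=\big((e^{-\operatorname{ad}U_x}\xi)\,w\big)(y\cdot g).$$
Take $g=S(s)$. The part of $e^{-\operatorname{ad}U_x}$ that raises weight by $l$ equals $s^{l/2}$ times a matrix of polynomials in rescaled iterated integrals. Since $s\le h$, this proves (9) for one field, and iteration proves it for $j=0$.

For the $\nu$-derivative, use Duhamel's formula:
$$P_s^{\nu'}w-P_s^\nu w=\int_0^sP^{\nu'}_{s-s'}\,\big((\nu'-\nu)\cdot\mathcal K\big)P^\nu_{s'}w\,ds' .$$
Since $a^{1/2}$ is continuous in $a$, the function $P_s^\nu w$ and its $y$-derivatives are $C^1$ in $\nu$ up to the boundary of $\mathcal N$, with
$$\partial_\nu P_sw=\frac1h\int_0^sP_{s-s'}(h\mathcal K)P_{s'}w\,ds' .$$
The components of $h\mathcal K$ are combinations of products of one or two fields $\xi^h$. Apply the case $j=0$ on the last $s'$ units of time and integrate the weights in $s'$. This gives (9) for $\partial_\nu$. The weights do not depend on $y$, so further fields are handled as before.

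All the weights lie in a fixed finite sum of Wiener chaoses and are bounded in $L^2$, hence in $\mathbb D^\infty$. The product rule and the Cauchy-Schwarz inequality give (10). ∎

Fix a smooth $\chi:E\to[0,1]$, supported in the interior of $\mathsf B$ and equal to $1$ on $\{|y-y_*|\le3\rho\}$. Let $\varphi:\mathbb R^m\to[0,1]$ be smooth with bounded derivatives. **No constant below depends on $\varphi$.** Put $f=(\varphi\circ\pi)\chi$ and $\lambda=4r+1$. Define the following functions of $(y,\nu)$:
$$u(h)=P_hf,\qquad v(h)=\int_0^1\lambda\varepsilon^{\lambda-1}P_{(1-\varepsilon)h}\big[u(\varepsilon h)^2\big]\,d\varepsilon,$$
$$\Gamma(h)=v(h)-u(h)^2,\qquad \ell(h)=h+P_h(1-\chi)^2 .$$
Thus $\Gamma(h)$ is a weighted average of the variances of $u(\varepsilon h,\bar Y((1-\varepsilon)h))$, and $u,v,\Gamma\in[0,1]$.

Writing $v(h)=h^{-\lambda}\int_0^h\lambda s^{\lambda-1}P_{h-s}[u(s)^2]\,ds$ and differentiating, we find
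$$(\mathcal L^\nu-\partial_h)u=0,\qquad(\mathcal L^\nu-\partial_h)v=\lambda\Gamma/h. \tag{11}$$
By Jensen's inequality, $P_{h-s}[u(s)^2]\ge u(h)^2$ for all $s\le h$. Hence
$$P_{(1-\varepsilon)h}\Gamma(\varepsilon h)\le(\varepsilon h)^{-\lambda}\int_0^{\varepsilon h}\lambda s^{\lambda-1}\big(P_{h-s}[u(s)^2]-u(h)^2\big)\,ds\le\varepsilon^{-\lambda}\Gamma(h). \tag{12}$$

The next lemma is the key estimate. It bounds the derivatives of $u$ by $\Gamma$, although $\Gamma$ gives little weight to fluctuations near the terminal time.

**Lemma 3.** *For all $y\in E$, we have $[u(h)]_h\le C$ and $[u(h)]_h^2\le C(\Gamma(h)+\ell(h))$.*

*Proof of Lemma 3.* **Step 1.** We show that each scaled derivative has the form
$$\mathcal Du(h)=\mathbb E\big[\Theta\,\varphi(\pi\bar Y(h))\big], \tag{13}$$
where $\Theta$ does not depend on $\varphi$ and is bounded in $\mathbb D^\infty$, uniformly in $y$. By (9), it suffices to treat $\mathbb E[\Theta\,(\xi_1^h\cdots\xi_k^hf)(\bar Y(h))]$.

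Since $a_{ZZ}$ is invertible, each $A_iy$ with $i\ge1$ is a combination of $U_1,\dots,U_n$ plus a constant field of weight $1$. Also $A_0y=U_0-\beta$. Taking brackets, every homogeneous $\xi\in\mathfrak n$ equals $U_x$ plus a constant field, where $x\in\mathfrak g_0$ and both terms have the weight of $\xi$. All coefficients are bounded on $\mathcal C$.

Move the constant fields to the right; their commutators are again constant fields. Those in $E_0$ have weight $r$, and the others annihilate $\varphi\circ\pi$. Thus $\xi_1^h\cdots\xi_k^hf$ is a finite sum of terms
$$U^h_{x_1}\cdots U^h_{x_l}\big[\psi\cdot(h^{r|\gamma|/2}\partial^\gamma\varphi)\circ\pi\big]. \tag{14}$$
Here $\gamma$ is a multi-index, and $\psi$ is supported in $\operatorname{supp}\chi$ with uniformly bounded derivatives.

Next we remove the derivatives from $\varphi$. Let $x$ run over the elements of weight $\|x\|\le r$ in a homogeneous basis of $\mathfrak g_0$. By the bracket condition, the matrix $\sum_x(\pi U_x)(\pi U_x)^\top$ is invertible on $\mathsf B\times\mathcal C$. Hence there are functions $\kappa_{jx}$, with bounded $y$-derivatives, such that $\sum_x\kappa_{jx}\pi U_x$ is the $j$th unit vector there. For any smooth $\phi$ on $\mathbb R^m$,
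$$\psi\cdot(h^{r/2}\partial_j\phi)\circ\pi=\sum_xh^{(r-\|x\|)/2}\Big(U_x^h\big[\psi\kappa_{jx}\cdot\phi\circ\pi\big]-U^h_x[\psi\kappa_{jx}]\cdot\phi\circ\pi\Big). \tag{15}$$
Repeated use of (15) reduces (14) to terms with $\gamma=0$.

By (6) and (7), the outer fields can now be moved onto $\Theta$. Finally, $\psi(y\cdot\delta_hG)$ is bounded in $\mathbb D^\infty$ uniformly in $y$. Indeed, its left-invariant derivatives are bounded by (6), and coordinate derivatives on $\mathbb G_1$ are polynomial combinations of these. This proves (13) and the first assertion.

**Step 2.** Let $F$ be bounded and smooth on $\mathbb G_1$, with polynomially growing derivatives. For $\theta\ge0$ define
$$T_\theta F(g)=\mathbb E\,F\big(\delta_{e^{-\theta}}g\cdot\delta_{1-e^{-\theta}}G\big).$$
We claim that $\partial_\theta T_\theta F=\mathcal OT_\theta F$ for a differential operator $\mathcal O$ on $\mathbb G_1$ with polynomial coefficients.

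To see this, let $\mathsf t(g)$ be the $e_0$-coordinate of $\log g$, and put $\Phi(g)=\mathbb E\,F(g\cdot\delta_{1-\mathsf t(g)}G)$ for $\mathsf t(g)<1$. This function solves the backward equation
$$\Big(\tilde e_0+\frac12\sum_{k\ge1}\tilde e_k^2\Big)\Phi=0 .$$
By homogeneity, so does $\Phi\circ\delta_{e^{-\theta}}$, whose restriction to $\mathbb G_1$ is $T_\theta F$. Let $\mathsf D$ be the generator of the dilations. Then the claim holds with
$$\mathcal O=\tilde e_0-\mathsf D+\frac12\sum_{k\ge1}\tilde e_k^2 .$$
This operator acts along $\mathbb G_1$, because $\tilde e_0\mathsf t=1$, $\mathsf D\mathsf t=\mathsf t$, and $\tilde e_k\mathsf t=0$ for $k\ge1$.

Put $\Psi(\theta)=\mathbb E[\Theta\,T_\theta F(G)]$. By (7),
$$(1-\partial_\theta)^j\Psi(\theta)=\mathbb E\big[((1-\mathcal O^*)^j\Theta)\,T_\theta F(G)\big],$$
so all derivatives of $\Psi$ are bounded. Integrating by parts in $\theta$,
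$$\Psi(0)=\int_0^\infty\frac{\theta^{2r}e^{-\theta}}{(2r)!}\,(1-\partial_\theta)^{2r+1}\Psi(\theta)\,d\theta .$$
Substitute $\varepsilon=1-e^{-\theta}$. Since $\int_0^1(\theta/\varepsilon)^{4r}\,d\varepsilon<\infty$, the Cauchy-Schwarz inequality gives
$$\big|\mathbb E[\Theta F(G)]\big|^2\le C\int_0^1\varepsilon^{\lambda-1}\,\mathbb E|T_\theta F(G)|^2\,d\varepsilon. \tag{16}$$

**Step 3.** Let $\bar u=u(h,y,\nu)$ and $F(g)=\varphi(\pi(y\cdot\delta_hg))-\bar u$. By (13),
$$\mathcal Du(h)=\mathbb E[\Theta F(G)]+\bar u\,\mathbb E\Theta .$$
Taking $\varphi\equiv1$ in (13) gives $\mathbb E\Theta=\mathcal DP_h\chi$, which is $O(\sqrt h)$ by (9).

The variable $T_\theta F(G)$ has the law of $P_{\varepsilon h}(\varphi\circ\pi)(\bar Y((1-\varepsilon)h))-\bar u$. Since $|\varphi\circ\pi-f|\le1-\chi$,
$$\mathbb E|T_\theta F(G)|^2\le2\operatorname{Var}u\big(\varepsilon h,\bar Y((1-\varepsilon)h)\big)+2P_h(1-\chi)^2 .$$
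Inserting this in (16) proves the second assertion. ∎

**Lemma 4.** *For all $y\in E$, we have $[v(h)]_h+[\Gamma(h)]_h\le C(\Gamma(h)+\ell(h))^{1/2}$.*

*Proof of Lemma 4.* The product rule and the first bound of Lemma 3 give $[u(s)^2]_s\le C[u(s)]_s$. Also $P_{(1-\varepsilon)h}\ell(\varepsilon h)\le\ell(h)$. Using (10), (8), Lemma 3 and (12) in turn,
$$\big[P_{(1-\varepsilon)h}[u(\varepsilon h)^2]\big]_h\le C\varepsilon^{-2r}\big(P_{(1-\varepsilon)h}[u(\varepsilon h)]^2_{\varepsilon h}\big)^{1/2}\le C\varepsilon^{-2r-\lambda/2}\big(\Gamma(h)+\ell(h)\big)^{1/2}.$$
Multiply by $\lambda\varepsilon^{\lambda-1}$ and integrate. The exponent of $\varepsilon$ is $\lambda/2-2r-1=-1/2$, so the integral converges. The bound for $\Gamma=v-u^2$ follows. ∎

The last lemma is deterministic. For $c\in L^2(\mathbb R)$ put
$$\mathsf w(c,\Delta)^2=\frac1\Delta\int_0^\Delta\|c(\cdot+s)-c\|_{L^2}^2\,ds .$$

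**Lemma 5.** *Let $(\nu,\eta)$ solve (3) with $\nu_0=c(t)$, and set*
$$\mathcal G(t)=\int_t^{t'}\frac{|\eta(s)|^2}{t'-s}\,ds+\sup_{t\le s<t'}|\nu(s)-c(t)|^2 .$$
*Then $\int_{\mathbb R}\mathcal G(t)\,dt\le C\,\mathsf w(c,\Delta)^2$.*

*Proof of Lemma 5.* Write $z$ for $\Delta$ times the Fourier variable. By Plancherel's theorem, $\mathsf w(c,\Delta)^2$ is comparable to $\int\min(1,z^2)|\hat c|^2$.

For fixed $\tau$, (4) expresses $\eta$, as a function of $t'$, through the Fourier multiplier
$$\mathsf m_\tau(z)=\int_0^\tau(1-\sigma)e^{-\sigma}\big(e^{-ize^{\sigma-\tau}}-e^{-iz}\big)\,d\sigma .$$
Subtract $1$ from both exponentials in the parenthesis and use $\int_0^\tau(1-\sigma)e^{-\sigma}d\sigma=\tau e^{-\tau}$. This gives
$$|\mathsf m_\tau(z)|\le C|z|(1+\tau)^2e^{-\tau}.$$
We also have
$$\mathsf m_\tau(z)=\mathsf k(ze^{-\tau})+O\big((1+\tau)e^{-\tau}\big),\qquad \mathsf k(z)=\int_1^\infty\frac{1-\log p}{p^2}\,e^{-izp}\,dp .$$
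The last kernel has mean zero, a finite moment of order $1/2$ and bounded variation. Therefore $|\mathsf k(z)|\le C\min(|z|^{1/2},|z|^{-1})$. Together these bounds give
$$\int_0^\infty|\mathsf m_\tau(z)|^2\,d\tau\le C\min(1,z^2),$$
which controls the first term of $\mathcal G$.

For the second term, split the first integral in (4) into unit intervals to get
$$\sup_s|\nu(s)-c(t)|\le C\sup_{0<h\le\Delta}\frac1h\int_{t'-h}^{t'}|c(s)-c(t)|\,ds .$$
Let $\bar c(s)=\Delta^{-1}\int_s^{s+\Delta}c$. For $s\in[t,t']$,
$$|c(s)-c(t)|\le|c-\bar c|(s)+|c-\bar c|(t)+\frac1\Delta\int_t^{t'}|c(p+\Delta)-c(p)|\,dp .$$
Both $c-\bar c$ and $c(\cdot+\Delta)-c$ have $L^2$ norm at most $C\mathsf w(c,\Delta)$. The Hardy-Littlewood maximal inequality completes the proof. ∎

### A.3 The Proofs

**Proof of Theorem 1.** Work on the event in the statement, and write
$$h=t'-s,\qquad\mathcal E=\Delta+\mathbb E_t\int_t^\zeta|\eta|^2\,\frac{ds}h .$$
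Let $\zeta'$ be the minimum of $\zeta$ and the first time after $t$ at which $|Y-y_*|=2\rho$. Before $\zeta'$, the process $Y$ has bounded drift and covariance rate, and $\eta$ is bounded by (4). Moment estimates for $Y$ and $\bar Y$ give, for every $p$ and every $|y-y_*|\le2\rho$,
$$\mathbb P_t(\zeta'<\zeta)\le C_p\Delta^p,\qquad\mathbb P\big(|\bar Y(h)-y_*|>3\rho\big)\le C_ph^p. \tag{17}$$
Hence $\ell\le Ch$ along the path up to $\zeta'$. There, Lemmas 3 and 4 give
$$[u]_h+[v]_h+[\Gamma]_h\le C(\Gamma+h)^{1/2}. \tag{18}$$

By the Itô formula, the drift of a function of $(h,Y(s),\nu(s))$ is obtained by applying
$$\mathcal A=\mathcal L^\nu-\partial_h+(c-\nu)\cdot\mathcal K+b\cdot V+h^{-1}\eta\cdot\partial_\nu .$$
For $w\in\{u,v\}$ consider the corrected process
$$\tilde w(s)=(w-h\eta\cdot\mathcal Kw)\big(h,Y(s),\nu(s)\big).$$
It is bounded up to $\zeta'$, and $\tilde w(t)=w(\Delta,Y(t),\nu_0)$. Since $\frac d{ds}(h\eta)=c-\nu-3\eta$, the term $(c-\nu)\cdot\mathcal Kw$ cancels from its drift. That drift equals $(\mathcal L^\nu-\partial_h)w+\mathcal R_w/h$, where
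$$\mathcal R_w=h\,b\cdot Vw+\eta\cdot\partial_\nu w+3h\,\eta\cdot\mathcal Kw-h^2\,\eta\cdot\mathcal A\mathcal Kw . \tag{19}$$
In the last term,
$$\mathcal A\mathcal Kw=\mathcal K(\mathcal L^\nu-\partial_h)w+[\mathcal L^\nu,\mathcal K]w+\big((c-\nu)\cdot\mathcal K+b\cdot V+h^{-1}\eta\cdot\partial_\nu\big)\mathcal Kw .$$
A bracket with $A_0y$ preserves $\mathfrak n$ and raises weight by $2$. So $h^2[\mathcal L^\nu,\mathcal K]$ is a bounded combination of scaled derivatives. By (11), $h^2\mathcal K(\mathcal L^\nu-\partial_h)w$ equals either $0$ or $\lambda h\mathcal K\Gamma$. It follows from (18) that
$$|\mathcal R_w|\le C\big(|\eta|+\sqrt h\big)(\Gamma+h)^{1/2}. \tag{20}$$

Fix $t''\in(t,t')$ and put
$$I=\mathbb E_t\int_t^{\zeta'\wedge t''}(\Gamma+h)\,\frac{ds}h<\infty .$$
Up to $\zeta'\wedge t''$, the stochastic integrals in the Itô formula have bounded integrands and hence mean zero.

First take $w=v$. Since $\tilde v$ is bounded, (11), (20) and the Cauchy-Schwarz inequality give $I\le C+C\sqrt{\mathcal EI}$. Therefore
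$$I\le C(1+\mathcal E).$$
Now take $w=u$. The same argument gives
$$\big|\mathbb E_t\,\tilde u(\zeta'\wedge t'')-u(\Delta,Y(t),\nu_0)\big|\le C\sqrt{\mathcal EI}\le C\sqrt{\mathcal E(1+\mathcal E)} .$$

Let $t''\uparrow t'$. On $\{\zeta'=t'\}$ we have $\tilde u(t'')\to f(Y(t'))=\varphi(X(t'))$, because $f$ is smooth and $h\eta\to0$. By (17), $u(\Delta,Y(t),\nu_0)$ differs from $\int\varphi\,dQ_\Delta(Y(t),\nu_0)$ by at most $C_p\Delta^p$. Bounded convergence now yields
$$\Big|\mathbb E_t\varphi(X(t'))-\int\varphi\,dQ_\Delta(Y(t),\nu_0)\Big|\le C\sqrt{\mathcal E(1+\mathcal E)}+C\,\mathbb P_t(\zeta<t').$$
The left side is at most $1$, so the factor $1+\mathcal E$ can be dropped. Finally, take the supremum over a countable family of test functions $\varphi$ that determines the total variation distance. ∎

In the remaining proofs, a *box* is a set
$$\mathsf U=\{(y,\nu)\in E\times\mathcal N:|y-y_*|<\rho,\ |\nu-\nu_*|<\rho\}$$
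such that $\mathsf B\times\mathcal C\subset\mathcal H$ for $\mathcal C=\{\nu\in\mathcal N:|\nu-\nu_*|\le2\rho\}$. Countably many boxes cover $\mathcal H$. We use a jointly measurable version of $R$, obtained from optional projections of countably many test functions.

**Proof of Theorem 2.** Fix a box $\mathsf U$, a number $K$ and $t\le T$, and take $\nu_0=c(t)$. On the event $\{(Y(t),c(t))\in\mathsf U,\ t<\zeta_K\}$, let $\zeta$ be the minimum of $t'$, $\zeta_K$ and the first time at which $|\nu(s)-c(t)|=\rho$. Elsewhere put $\zeta=t$.

Let $c^K$ equal $c$ on $[0,\zeta_K\wedge(T+1))$ and zero elsewhere. Let $\mathcal G^K$ be the quantity of Lemma 5 for $c^K$. Up to $\zeta$, the solutions of (3) for $c$ and $c^K$ agree. On the event above, Theorem 1 and Chebyshev's inequality therefore give
$$R(t,\Delta)^2\le C\big(\Delta+\mathbb E_t\mathcal G^K(t)+\mathbb P_t(t<\zeta_K<t+\Delta)\big).$$
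Take expectations and integrate in $t$. The last probability integrates to at most $\Delta$. Lemma 5 gives
$$\int_0^T\mathbb E\big[\mathbf 1_{\mathsf U}(Y(t),c(t))\,\mathbf 1_{\{t<\zeta_K\}}R(t,\Delta)^2\big]\,dt\le C\big(\Delta+\mathbb E\,\mathsf w(c^K,\Delta)^2\big). \tag{21}$$
The right side tends to zero, by continuity of translations in $L^2$ and dominated convergence. Since $R\le1$, we may then let $K\to\infty$ and exhaust $\mathcal H$ by boxes. ∎

**Proof of Theorem 3.** Here $\zeta_K=\infty$ and $\mathbb E\,\mathsf w(c^K,\Delta)^2\le\varpi(\Delta)^2+C\Delta$. Covering $\mathcal S$ by finitely many boxes, (21) gives (5).

For the second statement, take
$$\mathcal C=\{\nu\in\mathcal N:|\nu|\le K,\ a_{ZZ}=I_d\}.$$
The projection $\pi$ annihilates constant fields of weight less than $r$. So the span of the vectors $\pi U(y)$ of weight at most $r_0$ is the same for all $\nu$ with $a_{ZZ}$ positive definite. We can therefore cover the projection of $\mathcal S$ on $E$ by finitely many balls $\{|y-y_*|<\rho\}$ such that these vectors span on $\mathsf B\times\mathcal C$. By convexity $\nu(s)$ stays in $\mathcal C$, and we take $\zeta=t'$.

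The $Z$-component of $b$ and the $ZZ$-block of $\eta$ vanish. Hence each term of $\mathcal R_u$ in (19) contains a constant field, or a $\nu$-derivative in a direction with zero $ZZ$-block. By Duhamel's formula, the latter also produces a constant field in (9). The constant fields form an ideal, so at least one survives the reordering that leads to (14).

If this field acts on $\varphi$, we use (15) with $\|x\|\le r_0$ and gain a factor $h^{(r-r_0)/2}$. If it acts on $\chi$, then $\psi$ vanishes on $\{|y-y_*|\le3\rho\}$, and the term is $O(h^p)$ for every $p$ by (17). Thus, up to $\zeta'$,
$$|\mathcal R_u|\le C\big(|\eta|+\sqrt h\big)\,h^{(r-r_0)/2}.$$
Use this in place of (20) in the proof of Theorem 1. The Cauchy-Schwarz inequality and (17) give $R(t,\Delta)\le C\Delta^{(r-r_0)/2}\sqrt{\mathcal E}$. Square, integrate and apply Lemma 5. ∎

**Proof of Theorem 4.** It suffices to treat one box $\mathsf U$ in place of $\mathcal H$. Let $N$ be a null set. Take $t=t'-\Delta$, with $\Delta$ small enough for Lemma 1.

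(i) Since $Q_\Delta$ does not charge $N$ on $\mathsf U$,
$$\begin{aligned}\mathbb P\big(X(t')\in N,\ (Y,c)(t')\in\mathsf U\big)\le{}&\mathbb E\big|\mathbf 1_{\mathsf U}((Y,c)(t'))-\mathbf 1_{\mathsf U}((Y,c)(t))\big|\\&+\mathbb E\big[\mathbf 1_{\mathsf U}((Y,c)(t))\,R(t,\Delta)\big].\end{aligned}$$
The right side does not depend on $N$. As a function of $t'$, it tends to zero in $L^1_{\rm loc}(0,\infty)$, by continuity of translations and Theorem 2. Along a subsequence it tends to zero for almost every $t'$, which proves (i).

(ii) Fix $K$. Let $D$ be the event in the statement, with $\mathsf U$ in place of $\mathcal H$, intersected with $\{\zeta_K\ge t'\}$. Take
$$\nu_0=\frac1\Delta\int_{t-\Delta}^tc(s)\,ds .$$
On $D$, the Cauchy-Schwarz inequality gives $\nu_0\to\bar\nu$ as $\Delta\to0$. In particular, $D$ is measurable with respect to $\sigma(\bigcup_{s<t'}\mathcal F_s)$, so $\mathbb P_t(D)\to\mathbf 1_D$ in $L^1$. Also on $D$, (4) and Young's inequality give
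$$\int_t^{t'}\frac{|\eta|^2}{t'-s}\,ds+\sup_s|\nu(s)-\nu_0|^2\le C\int_t^{t'}\frac{|c(s)-\bar\nu|^2}{t'-s}\,ds+C|\nu_0-\bar\nu|^2\longrightarrow0 .$$

Fix $\epsilon>0$. If $(Y(t),\nu_0)\notin\mathsf U$, put $\zeta=t$. Otherwise let $\zeta$ be the earliest of the following times: $t'$; $\zeta_K\vee t$; the first time $|\nu-\nu_0|$ reaches $\rho$; and the first time the integral of $|\eta|^2/(t'-s)$ reaches $\epsilon^2$. Then $\mathbb P(D\cap\{\zeta<t'\})\to0$.

By Theorem 1 and Lemma 1, and trivially when $\zeta=t$,
$$\mathbb P_t(X(t')\in N)\le C(\sqrt\Delta+\epsilon)+C\,\mathbb P_t(\zeta<t').$$
Multiply by $\mathbb P_t(D)$, take expectations and let $\Delta\to0$. We obtain $\mathbb P(\{X(t')\in N\}\cap D)\le C\epsilon$. Let $\epsilon\to0$ and then $K\to\infty$. ∎
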